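\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{problem}{Problem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\df}{\,\mathrm{d}}
\newcommand{\Bb}{\bar{\mathbf{B}}}
\newcommand{\PP}{\mathcal{P}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\dist}{dist}

\title{Safety Control of Unknown Linear MIMO Systems Without Parameter Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Output feedback safety certificates for uncertain systems normally start from bounds on the model parameters.
This paper shows that such bounds are unnecessary for strictly proper, continuous-time, linear time-invariant plants that start at rest, provided that the disturbances are continuous and have a known, sufficiently small bound $\bar d$.
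Suppose that a plant of order $n$, with $n_h$ inputs and outputs in total, admits a model-based full-order controller with $H_\infty$ gain $\gamma$ against actuator, process and sensor disturbances.
A controller that knows only $n$, $\gamma$ and $\bar d$ keeps the input, the output and the unmeasured constrained states below $(nn_h\gamma)^{O(n^2n_h)}\bar d$ at all times, and below $O((nn_h\gamma)^5)\bar d$ eventually.
Without knowledge of $n$ and $\gamma$, the first bound holds with exponent $O(n^3n_h)$.
No time scale or controllability margin enters these bounds.
Conversely, with two inputs, two outputs and a fixed large $\gamma$, every deterministic controller can be forced to a peak of $\exp(\Omega(\sqrt n))\bar d$.
The results concern the existence of causal controllers, and no efficient implementation is claimed.
\end{abstract}

\section{Introduction}

A safety controller allows a human operator or a learning algorithm to command a plant, and takes over before a constraint is violated.
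It is most valuable when the plant is poorly known and only part of its state is measured.
These are also the conditions under which it is hardest to certify.

He and Tanaka \cite{he2024} address this situation with a dynamic output feedback barrier pair, an estimator that bounds the barrier function from measured signals, and a switch.
Their design requires the observability indices of the plant, limits on its parameters, and one barrier pair that is valid for all parameter values.
We ask how much of this prior knowledge is needed.
Suppose that each possible plant merely has a barrier pair \emph{of its own}, and that neither the plant nor its barrier pair is known.
Can one controller keep all of these plants safe?

The difficulty is that such a family is not compact, even for a fixed order and a fixed safety margin.
It is invariant under rescaling of time, and it contains modes of arbitrarily high frequency and arbitrarily small damping.
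No finite list of models approximates it, and no bounded experiment of finite length identifies its members.
We show that the answer is nevertheless affirmative, at the cost of a smaller disturbance bound.

\subsection{Related Works}

Barrier methods with partial state information combine a model with a bound on the estimation error.
Recent examples are output feedback backup barrier functions \cite{vanwijk2026} and functional observers \cite{mousavi2026}.
The estimator in \cite{he2024} allows uncertain parameters, but uses their limits to obtain its bound.

Universal stabilizers \cite{martensson1985} need almost no prior knowledge, but come without a transient bound that is uniform in the plant.
Switching and supervisory designs \cite{fu1986,morse1996,buchstaller2016} give uniform guarantees on compact families, with constants that depend on the family.
The finite controller coverings of \cite{anderson2000} rely on approximate limits in both bandwidth and time.
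Output feedback minimax adaptive controllers are constructed in \cite{kjellqvist2024} for finite families, and compact families under state feedback are treated in \cite{shakouri2026}.

More explicit bounds are available in discrete time when the state is measured.
The growth of the optimal gain with the uncertainty of a scalar plant is studied in \cite{megretski2003,ho2026}, and a fully actuated plant is controlled without parameter bounds in \cite{ho2020}.
Chen and Hazan \cite{chen2021} show that a cost exponential in the state dimension is unavoidable, and give an upper bound in terms of controllability constants.
Chen, Ghai, Hazan and Megretski \cite{chen2022} obtain a singly exponential $\ell_2$ gain for fully actuated plants and leave partial observation for future work.
From \cite{chen2021,chen2022} we borrow the idea of making each probing signal so large that the past can be treated as noise.
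The use of models that are consistent with the data is also standard; see, e.g., \cite{ho2026}.
To our knowledge, no earlier result bounds the transient of an output feedback controller by the dimensions and the model-based gain alone.

\subsection{Contributions}

For the time-invariant plants and continuous disturbances specified in Sec.~\ref{sec:prelim}, this paper establishes the following.
\begin{itemize}
\item[(1)] One controller has a finite peak bound on the whole class of plants with order at most $n$ and model-based gain at most $\gamma$ (Theorem~\ref{thm:main}).
A variant works for every stabilizable and detectable plant without knowing $n$ or $\gamma$ (Theorem~\ref{thm:universal}).
\item[(2)] A model-free estimator bounds the unmeasured constrained states.
For a sufficiently small explicit disturbance bound, it yields a switching system that enforces all constraints and ends each intervention in finite time (Theorem~\ref{thm:switch}).
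\item[(3)] The worst-case peak must grow at least like $\exp(\Omega(\sqrt n))$, even when $\gamma$ is a fixed large constant and there are only two inputs and two outputs (Theorem~\ref{thm:lower}).
\end{itemize}
The proof of (1) has two main steps.
First, damping the poles of a candidate controller removes the dynamics that the data have not yet verified.
Second, when the damped controller fails, any two models that explain the failure have unverified poles in overlapping frequency bands.
A piercing theorem for unions of intervals then supplies $O(n^2)$ frequencies, one of which is close to a pole of the true plant's Kalman filter.

\section{Preliminaries}\label{sec:prelim}

This section fixes the notation and the plant model, defines the plant class, and states the problem.

\subsection{Notations}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, and $\|\cdot\|_\infty$ for the $H_\infty$ norm.
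A \emph{stable} matrix is a proper rational matrix with no pole in $\re s\ge0$, and its degree is its McMillan degree.
Coefficients are real unless stated otherwise.
For a signal $\xi$, $F\xi$ is the causal response of $F$ from rest.
For a pole $p$ we put $\alpha(p)=-\re p$.

\subsection{State Model}

The plant $\Sigma_p$ is
\begin{equation}\label{eq:plant}
\begin{aligned}
\dot x_p&=A_px_p+B_u(u+w_u)+B_ww,\qquad x_p(0)=0,\\
y&=C_px_p+v,
\end{aligned}
\end{equation}
with $n_u\ge1$ inputs and $n_y\ge1$ outputs.
Only $h=(u,y)\in\R^{n_h}$ is measured, where $n_h=n_u+n_y$.
The disturbance $d=(w,w_u,v)$ is continuous and satisfies $|d(t)|\le\bar d$ for a known $\bar d>0$.
The constraints are
\begin{equation}\label{eq:safe}
|h(t)|\le1,\qquad |f_i^{\mathsf T}x_p(t)|\le1,\quad i=1,\dots,n_s .
\end{equation}
The vectors $f_i$ are part of the plant.
They are unknown, as are the matrices in \eqref{eq:plant}.

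\subsection{Barrier Pairs}

A barrier pair \cite{he2024} consists of a controller and a function of the closed-loop state whose unit sublevel set is invariant and satisfies the constraints.
The synthesis in \cite{he2024} returns a strictly proper, stabilizing controller of full order.
We need only the following consequence of such a certificate.

\begin{definition}\label{def:class}
Let $n\ge1$ and $\gamma\ge1$.
The class $\PP(n,\gamma)$ consists of the plants \eqref{eq:plant} of order at most $n$ that admit a strictly proper linear controller of order at most $n$ such that
\begin{itemize}
\item[(a)] the closed-loop state matrix is Hurwitz, and
\item[(b)] the closed-loop maps from $d$ to $h$ and from $d$ to each $f_i^{\mathsf T}x_p$ have $H_\infty$ norm at most $\gamma$.
\end{itemize}
\end{definition}

The controller in this definition may depend on the plant.
Every stabilizable and detectable plant of order at most $n$ belongs to $\PP(n,\gamma)$ for some $\gamma$.
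If a barrier pair of the above type enforces \eqref{eq:safe} for all $|d|\le\delta$, then the plant belongs to $\PP(n,2/\delta)$.
Indeed, for a complex unit vector $\xi$, a closed-loop map $F$ responds to $\delta\re(\xi\ee^{\ii\omega t})$, $\omega\ne0$, with mean square $\delta^2|F(\ii\omega)\xi|^2/2$.

\subsection{Problem Statement}

\begin{problem}\label{prob}
Given only $n$, $\gamma$ and $\bar d$, find a causal controller $\Sigma_k$ and a system $\Sigma_s$ that switches between an operator input $\hat u$ and $\Sigma_k$, such that for every plant in $\PP(n,\gamma)$:
\begin{itemize}
\item[(1)] the constraints \eqref{eq:safe} hold at all times;
\item[(2)] every intervention of $\Sigma_k$ ends in finite time.
\end{itemize}
\end{problem}

Our bounds are expressed through
\begin{equation}\label{eq:WG}
W\triangleq100\,n\,n_h\,\gamma,\qquad G\triangleq W^{228n^2n_h}.
\end{equation}
The numerical constants have not been optimized.

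\section{Barrier Function Estimation}

In this section we bound impulse responses independently of the time scale and describe each plant by a residual generator.
We then construct an estimator that uses no model.

\subsection{Contractive Realizations}

Let $F$ be stable, of degree at most $N$, with $\|F\|_\infty\le1$.
By the bounded real lemma \cite{boyd1994}, after a change of coordinates $F$ has a minimal realization with
\begin{equation*}
\begin{bmatrix}A+A^*&B&C^*\\B^*&-I&D^*\\C&D&-I\end{bmatrix}\preceq0 .
\end{equation*}
Taking Schur complements gives, for all complex vectors $x,\xi$,
\begin{equation}\label{eq:diss}
2\re x^*(Ax+B\xi)+|Cx+D\xi|^2\le|\xi|^2,
\end{equation}
and the same inequality for $(A^*,C^*,B^*,D^*)$.
Estimates like those in part (a) below are classical \cite{glover1988}.

\begin{lemma}\label{lem:kernel}
The impulse response $f(t)=C\ee^{At}B$ has the following properties.
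\begin{itemize}
\item[(a)] $\int_0^\infty\|f\|\df t\le2N$ and $\|f(t)\|\le N/t$.
\item[(b)] If $E(t)=c_0+c_1\min\{1,\sqrt{\tau_1/t}\}$ with $c_0,c_1\ge0$ and $\tau_1>0$, then
\[
\|D\|E(t)+\int_0^t\|f(t-\tau)\|E(\tau)\df\tau\le(6N+1)E(t).
\]
\end{itemize}
\end{lemma}

\begin{proof}
By \eqref{eq:diss} and its dual, both Gramians are at most $I$.
Hence the squared Frobenius norms of $C\ee^{At}$ and $\ee^{At}B$ have integrals at most $N$.
Part (a) follows from the Cauchy--Schwarz inequality applied to
\[
f(t)=C\ee^{At/2}\,\ee^{At/2}B=\frac1t\int_0^tC\ee^{A\tau}\,\ee^{A(t-\tau)}B\df\tau .
\]
In (b), the constant term and the case $t\le\tau_1$ follow from the integral bound.
For $t>\tau_1$, split $\int_0^t\|f(t-\tau)\|\sqrt{\tau_1/\tau}\df\tau$ at $t/2$.
Use $\|f(t-\tau)\|\le2N/t$ on the first half and the integral bound on the second.
Each half is at most $2\sqrt2N\sqrt{\tau_1/t}$.
\end{proof}

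In particular, the peak gain of $F$ is at most $2N+1$.

\subsection{Residual Generators}

\begin{definition}
A \emph{model} is a pair $(R,Q)$ of stable matrices, of sizes $n_y\times n_h$ and $n_h\times n_y$, such that $RQ=I$ and
\begin{align*}
\deg R&\le n,&\|R\|_\infty&\le1,&R(\infty)&=[\,0\ \ I\,],\\
\deg Q&\le2n,&\|Q\|_\infty&\le\gamma,&Q(\infty)&=[\,0\ \ I\,]^{\mathsf T}.
\end{align*}
It is \emph{consistent} at time $t$ if $|Rh|\le3n\bar d$ on $[0,t]$.
\end{definition}

\begin{lemma}\label{lem:model}
Each plant in $\PP(n,\gamma)$ has a model that is consistent at all times, for every input.
\end{lemma}

\begin{proof}
The plant is stabilizable and detectable, so
\[
A_pY+YA_p^{\mathsf T}-YC_p^{\mathsf T}C_pY+B_uB_u^{\mathsf T}+B_wB_w^{\mathsf T}=0
\]
has a stabilizing solution.
Put $L=YC_p^{\mathsf T}$ and let $R$ be the map from $h$ to the innovation $e$ of the Kalman filter
\begin{equation}\label{eq:kalman}
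\dot{\hat x}=A_p\hat x+B_uu+Le,\qquad y=C_p\hat x+e .
\end{equation}
Then $Rh=Vd$, where
\[
V=[\,0\ \ 0\ \ I\,]+C_p(sI-A_p+LC_p)^{-1}[\,B_w\ \ B_u\ \ {-L}\,].
\]
The Riccati equation gives $VV^*=I$ on the imaginary axis, so $|Rh|\le(2n+1)\bar d$.
Up to sign, the two blocks of $R$ are the last two blocks of $V$.
Thus $\|R\|_\infty\le1$.

Connect \eqref{eq:kalman} to the controller of Definition~\ref{def:class}, and let $Q$ be the resulting map from $e$ to $h$.
It has the same state matrix as the closed loop of the plant, and $RQ=I$.
The closed-loop map from $d$ to $h$ is $QV$, so $\|Q\|_\infty=\|QV\|_\infty\le\gamma$.
\end{proof}

We call this model the \emph{true model}.

\subsection{Model-Free Estimator}

Define
\begin{equation}\label{eq:B}
\Bb(t)\triangleq\bar d+\inf_{c\ge0}\Big\{c+\int_0^t\frac{(|h(\tau)|-c)_+}{t-\tau}\df\tau\Big\},
\end{equation}
where $(x)_+=\max\{x,0\}$.

\begin{proposition}\label{prop:B}
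For every plant \eqref{eq:plant} and piecewise continuous input:
\begin{itemize}
\item[(a)] $|y(t)|\le\Bb(t)$;
\item[(b)] $\Bb(t)\le\Bb(t_*)+\sup_{[t_*,t)}|h|$ for $t>t_*$, and $\limsup\Bb\le\bar d+\limsup|h|$;
\item[(c)] for $f$ as in Lemma~\ref{lem:kernel} and $t\ge t_*$,
\[
\Big|\int_0^{t_*}f(t-\tau)h(\tau)\df\tau\Big|\le2N(\Bb(t_*)-\bar d);
\]
\item[(d)] if the plant is in $\PP(n,\gamma)$, then $|f_i^{\mathsf T}x_p(t)|\le4n\gamma\Bb(t)$.
\end{itemize}
\end{proposition}

\begin{proof}
We have $|y(0)|\le\bar d$.
For $t>0$ and $c<|y(t)|$, the integral in \eqref{eq:B} diverges because $y$ is continuous.
This proves (a).
For the first part of (b), increase any $c$ used at time $t_*$ by $\sup_{[t_*,t)}|h|$.
For the second, take any $c>\limsup|h|$.
Part (c) follows from $|h|\le c+(|h|-c)_+$ and Lemma~\ref{lem:kernel}(a).

For (d), drive the closed loop of Definition~\ref{def:class} by the disturbance $(w,\,w_u+u,\,v-y)$.
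Its solution has the actual plant state $x_p$, zero measurement and zero controller state.
Thus $f_i^{\mathsf T}x_p$ is the response to $d+(0,u,-y)$ of a strictly proper stable matrix of degree at most $2n$ and norm at most $\gamma$.
Now apply Lemma~\ref{lem:kernel}(a) and part (c).
\end{proof}

\section{Safety Controller Synthesis}

We first introduce the damping operation and define $\Sigma_k$.
We then determine what its experiments and its failures reveal, prove the peak bounds, and add the switch.

\subsection{Pole Damping}

A \emph{profile} is either the function $g\equiv\infty$, or a function $g:\C\to(0,\infty)$ that satisfies $g(\bar s)=g(s)$ and is Lipschitz with constant $\lambda\triangleq W^{-11}$.
The function $F(s+g(s))$ is in general not analytic.
The next lemma approximates it by a stable matrix.

\begin{lemma}\label{lem:damp}
Let $F$ be stable with $\|F\|_\infty\le1$ and poles $p_1,\dots,p_N$, counted according to degree.
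For each profile $g$ there is a stable $F^g$ of degree at most $2N$, with $\|F^g\|_\infty\le1$ and $F^g(\infty)=F(\infty)$, such that for $\re s\ge0$
\begin{align}
\|F^g(s)-F(s+g(s))\|&\le2N\lambda,\label{eq:damp1}\\
\|F^g(s)-F(s)\|&\le\sum_{k}\frac{2\min\{\alpha(p_k),g(p_k)\}}{|s-p_k|}.\label{eq:damp2}
\end{align}
\end{lemma}

\begin{proof}
Write $\alpha_k=\alpha(p_k)$.
A unitary change of coordinates preserves \eqref{eq:diss} and its dual, and makes $A$ upper triangular with diagonal $p_1,\dots,p_N$.
For $S=\operatorname{diag}(s_k)$ with $\re s_k\ge0$, put $F[S]=D+C(S-A)^{-1}B$.
With $x=(S-A)^{-1}B\xi$, \eqref{eq:diss} becomes
\begin{equation}\label{eq:multi}
2\sum_k(\re s_k)|x_k|^2+|F[S]\xi|^2\le|\xi|^2 .
\end{equation}
By back substitution, $(s_k-p_k)x_k$ does not depend on $s_k$.
Choosing $s_k=-\bar p_k$ in \eqref{eq:multi} shows that its modulus is at most $\sqrt{2\alpha_k}|\xi|$.
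So row $k$ of $(S-A)^{-1}B$ has norm at most $\sqrt{2\alpha_k}/|s_k-p_k|$.
By duality, the same holds for column $k$ of $C(S-A)^{-1}$.
The resolvent identity then gives
\begin{equation}\label{eq:lip}
\|F[S]-F[S']\|\le\sum_k\frac{2\alpha_k|s_k-s_k'|}{|s_k-p_k|\,|s_k'-p_k|}.
\end{equation}

For finite $g$, let $\tilde F(s)=F[S]$ with $s_k=s+g(p_k)$.
This matrix is stable, possibly with complex coefficients, and is contractive by \eqref{eq:multi}.
For $c\ge0$ and $\re s\ge0$ we have
\[
|s+c-p_k|\ge\max\{|s-p_k|,\ \alpha_k+c\}.
\]
Take $s_k'=s+g(s)$ in \eqref{eq:lip}.
Then $|s_k-s_k'|\le\lambda|s-p_k|$, and \eqref{eq:damp1} follows for $\tilde F$.
Taking $s_k'=s$ gives \eqref{eq:damp2} for $\tilde F$.

The poles and $g$ are symmetric under conjugation.
Hence the real matrix $F^g(s)=\frac12\big(\tilde F(s)+\overline{\tilde F(\bar s)}\big)$ satisfies the same bounds.
For $g\equiv\infty$, take $F^g=D$ and let a constant profile tend to infinity.
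\end{proof}

\subsection{Controller Construction}\label{sec:construction}

The controller stores a profile $g$ and a finite set $\Omega=-\Omega\subset\R$ of frequencies.
Initially $g\equiv\infty$ and $\Omega=\emptyset$.
It operates in \emph{stages}, each made of \emph{phases}.

At the start of a stage it selects any consistent model $(R_0,Q_0)$, and halts if there is none.
It then sets $\hat Q=\gamma(Q_0/\gamma)^g$, which has degree at most $4n$.

Consider a phase that starts at time $t_*$.
We use the local time $\tau=t-t_*$, write $h^+(\tau)=h(t_*+\tau)$, and put
\begin{gather*}
b=\Bb(t_*),\qquad \tau_1=1+\frac1b\int_0^{t_*}|h|\df t,\\
\psi(\tau)=\min\{1,\sqrt{\tau_1/\tau}\}.
\end{gather*}
The control law during the phase is
\begin{equation}\label{eq:law}
h^+=\hat Q\rho+r,
\end{equation}
with $\hat Q$ started from rest.
Since $\hat Q(\infty)=[\,0\ \ I\,]^{\mathsf T}$, the last $n_y$ rows determine a continuous signal $\rho$ causally from $y$.
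The first $n_u$ rows then give $u$.
In a \emph{holding} phase, $a=0$ and $r=0$.
In the $i$th \emph{probing} phase,
\begin{equation}\label{eq:probe}
a=W^{53n}b,\qquad r(\tau)=\frac{a}{|\Omega|}\sum_{\omega\in\Omega}\cos(\omega\tau)\,\mathbf e_i,
\end{equation}
where $\mathbf e_i$ is the $i$th unit vector of $\R^{n_h}$.
An \emph{alarm} occurs at the first $\tau$ at which
\begin{equation}\label{eq:alarm}
|\rho(\tau)|=W^3E(\tau),\qquad E(\tau)\triangleq\bar d+a+b\psi(\tau).
\end{equation}
This time is positive, because $|\rho(0)|\le b+a$.
A stage proceeds as follows.
\begin{itemize}
\item[(1)] Hold until an alarm occurs, at local time $T_0$.
If this is stage $2n+1$, halt at the alarm.
\item[(2)] If $\Omega\ne\emptyset$, run the probing phases $i=1,\dots,n_h$ in turn.
Stop each at its alarm or at local time $T_0$, whichever is earlier.
\item[(3)] Let $T$ be the smallest local alarm time in this stage.
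For each consistent model define
\begin{equation}\label{eq:J}
J(R)=\bigcup_p\{\omega\in\R:|\omega-\im p|\le W^4\alpha(p)\},
\end{equation}
where $p$ ranges over the poles of $R$ with
\begin{equation}\label{eq:bad}
g(p)>\alpha(p)/W^4\quad\text{and}\quad W^4\alpha(p)\ge1/T .
\end{equation}
Choose a set $\Omega'$ of at most $2n^2$ points that meets every $J(R)$.
Proposition~\ref{prop:alarm} will show that one exists.
\item[(4)] Replace $g(s)$ by
\begin{equation}\label{eq:update}
\min\big\{g(s),\ \lambda\big(W^2/T+\dist(s,\ii\Omega)\big)\big\},
\end{equation}
with $\dist(s,\emptyset)=\infty$.
Then replace $\Omega$ by $\Omega\cup\Omega'\cup(-\Omega')$.
\end{itemize}
Thus $g$ remains a profile and $|\Omega|\le8n^3$.
The next three results hold for any plant \eqref{eq:plant}, whether or not it belongs to $\PP(n,\gamma)$.

\begin{lemma}\label{lem:phase}
Throughout a phase, $|h^+|\le W^4E/7$.
As long as a model is consistent,
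\begin{equation}\label{eq:res}
|Rh^+|\le3n(\bar d+b\psi),\qquad|R\hat Q\rho|\le3nE .
\end{equation}
\end{lemma}

\begin{proof}
Lemma~\ref{lem:kernel}(b) gives $|h^+|\le(24n+1)\gamma W^3E+a\le W^4E/7$.
The signals $Rh$ and $Rh^+$ differ by the response to the data before $t_*$.
By Proposition~\ref{prop:B}(c) and Lemma~\ref{lem:kernel}(a), that response is at most $\min\{2nb,\,nb\tau_1/\tau\}\le2nb\psi(\tau)$.
This proves the first bound in \eqref{eq:res}.
The second follows from \eqref{eq:law} and $|Rr|\le3na$.
\end{proof}

\subsection{Information from Probing}

\begin{proposition}\label{prop:probe}
At the start of every stage, any two consistent models $(R,Q)$ and $(R',Q')$ satisfy
\begin{equation}\label{eq:inv}
\|\Xi(s+g(s))\|\le\frac1{4\gamma}\quad\text{for }\re s\ge0,
\end{equation}
where $\Xi\triangleq R(I-Q'R')$.
\end{proposition}

\begin{proof}
Initially \eqref{eq:inv} holds because $\Xi(\infty)=0$.
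The set of consistent models only shrinks.
It therefore suffices to consider the second term in \eqref{eq:update}, for a stage with $\Omega\ne\emptyset$ and two models that are consistent at its end.
Put $\eta=W^{-53n}$.

\emph{Step 1: a bound on rays.}
Fix $s=\sigma+\ii\omega$ with $\omega\in\Omega$ and $\sigma\ge W^2/T$.
Every probing phase of the stage lasts at least $T$.
For phase $i$, with amplitude $a_i$ and signals $\rho_i,r_i$, define
\[
h_i=\hat Q(\rho_i\mathbf 1_{[0,T]})+r_i\quad\text{on }[0,\infty).
\]
This signal equals $h^+$ on $[0,T]$, and $|h_i|\le W^4a_i$ everywhere because $E\le3a_i$.
By \eqref{eq:res}, $|Rh_i|\le6n\eta a_i$ on $[0,T]$.
Afterwards $|Rh_i|\le3nW^4a_i$.
Since $W^4\ee^{-W^2}\le\eta$, the Laplace transform $\hat h_i$ satisfies
\[
\sigma|R(s)\hat h_i(s)|\le9n\eta a_i,
\]
and the same holds for $R'$.

The matrix with columns $\sigma\hat h_i(s)/a_i$ equals $\hat Q(s)P+\phi I$ for some $P\in\C^{n_y\times n_h}$, where
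\[
\phi=\frac{\sigma}{|\Omega|}\sum_{\omega'\in\Omega}\frac1{s-\ii\omega'} .
\]
All summands have positive real part, and one equals $1/\sigma$.
Hence $|\phi|\ge1/|\Omega|$.
Let $\mathcal V$ be an $n_u$-dimensional subspace of $\ker P$.
With all matrices evaluated at $s$,
\[
|R\xi|,\ |R'\xi|\le\epsilon|\xi|\quad(\xi\in\mathcal V),\qquad\epsilon\triangleq72n^4\sqrt{n_h}\,\eta .
\]
As $\gamma\epsilon\le1/2$, we have $|(I-Q'R')\xi|\ge|\xi|/2$ on $\mathcal V$.
On the other hand, $I-Q'R'$ vanishes on the $n_y$-dimensional range of $Q'$.
So every $x\in\C^{n_h}$ can be written as $\xi+Q'c$ with $\xi\in\mathcal V$, and $|\xi|\le2(1+\gamma)|x|\le4\gamma|x|$.
Since $|\Xi x|=|\Xi\xi|\le2\gamma\epsilon|\xi|$,
\begin{equation}\label{eq:ray}
\|\Xi(\sigma+\ii\omega)\|\le8\gamma^2\epsilon\le W^4\eta .
\end{equation}

\emph{Step 2: extrapolation.}
Now let $\re s\ge0$, and let $\ii\omega$ be a point of $\ii\Omega$ nearest to $s$.
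Put $\sigma_0=W^2/T+|s-\ii\omega|$ and $s'=s+\lambda\sigma_0$.
Then $|s'-\ii\omega|\le2\sigma_0$ and $\re s'\ge\lambda\sigma_0$.
The bound \eqref{eq:ray} holds on the segment $\mathcal I=\ii\omega+[\sigma_0,3\sigma_0]$.

For unit vectors $x_1,x_2$, write $x_1^*\Xi x_2=\pi_1/\pi_2$, where the polynomials have degree at most $4n$ and $\pi_2$ is Hurwitz.
For $z\in\mathcal I$ and a root $p$ of $\pi_2$,
\[
\frac{|z-p|}{|s'-p|}\le1+\frac{5\sigma_0}{\lambda\sigma_0}\le\frac6\lambda .
\]
Bernstein's inequality states that a polynomial of degree at most $N$ bounded by $1$ on $[-1,1]$ is bounded by $(2|z|+1)^N$ at each $z\in\C$.
After rescaling, it gives $|\pi_1(s')|\le9^{4n}\max_{\mathcal I}|\pi_1|$.
Therefore
\[
\|\Xi(s')\|\le(54/\lambda)^{4n}W^4\eta\le W^{4-5n}\le\frac1{4\gamma}.\qedhere
\]
\end{proof}

\subsection{Information from Alarms}

We use the following theorem of Alon \cite{alon1998}.
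If the members of a finite family of subsets of $\R$ intersect pairwise, and each is a nonempty union of at most $n$ closed intervals, then some set of at most $2n^2$ points meets them all.

\begin{proposition}\label{prop:alarm}
In step (3) of a stage, $J(R)\cap J(R')\ne\emptyset$ for any two consistent models, equal or not.
Consequently, the set $\Omega'$ exists.
The first assertion also holds at an alarm in stage $2n+1$, with $T=T_0$.
\end{proposition}

\begin{proof}
Put $U=R^g\hat Q$, let $\re s\ge0$, and write $s'=s+g(s)$.
For a unit row $\xi$, the identity $RQ=I$ gives $|\xi R(s')|\ge1/\gamma$.
Applying \eqref{eq:inv} to $(R,Q)$ and $(R_0,Q_0)$ yields
\[
|\xi(RQ_0)(s')|\ge|\xi(RQ_0R_0)(s')|\ge\frac3{4\gamma}.
\]
By \eqref{eq:damp1}, $\|U(s)-(RQ_0)(s')\|\le6n\gamma\lambda\le1/(4\gamma)$.
Since also $U(\infty)=I$, the inverse $U^{-1}$ is stable, with norm at most $2\gamma$ and degree at most $6n$.
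The matrix
\[
Z\triangleq I-U^{-1}R\hat Q=U^{-1}(R^g-R)\hat Q
\]
is strictly proper and stable, with norm at most $4\gamma^2$ and degree at most $11n$.

Let $\re s\ge1/T$ and $\im s\notin J(R)$.
By \eqref{eq:J} and \eqref{eq:bad}, each pole $p$ of $R$ satisfies $g(p)\le\alpha(p)/W^4$ or $|s-p|\ge W^4\alpha(p)$.
In both cases its term in \eqref{eq:damp2} is at most $2/W^4$.
Thus $\|Z(s)\|\le4n\gamma^2/W^4$.

Define $U'$ and $Z'$ in the same way from $R'$, and suppose that $J(R)\cap J(R')=\emptyset$.
At every $s$ with $\re s\ge1/T$, the last bound then applies to $Z$ or to $Z'$, so
\[
\|Z(s)Z'(s)\|\le16n\gamma^4/W^4\le1/2 .
\]
Consider the phase whose alarm occurs at $T$, and put $e=R\hat Q\rho$ and $e'=R'\hat Q\rho$.
Substituting $\rho=Z'\rho+U'^{-1}e'$ into $\rho=Z\rho+U^{-1}e$ gives $\rho=Xe+X'e'$, where
\[
X=(I-ZZ')^{-1}U^{-1},\quad X'=(I-ZZ')^{-1}ZU'^{-1}.
\]
The shifted matrices $X(s+1/T)$ and $X'(s+1/T)$ are stable, with degrees at most $40n$ and norms at most $4\gamma$ and $16\gamma^3$.
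Removing the shift multiplies their impulse responses by at most $\ee$ on $[0,T]$.
Lemma~\ref{lem:kernel}(b) and \eqref{eq:res} give
\[
|\rho(T)|\le\ee\cdot20\gamma^3\cdot241n\cdot3nE(T)<W^3E(T),
\]
which contradicts \eqref{eq:alarm}.

By Alon's theorem, every finite subfamily of the sets $J(R)$ is met by $2n^2$ points.
The tuples in $[-\infty,\infty]^{2n^2}$ with a coordinate in a given $J(R)$ form a closed subset of a compact space.
Hence one tuple works for all consistent models, and its finite coordinates form $\Omega'$.
\end{proof}

\subsection{Peak Bounds}

\begin{theorem}\label{thm:main}
Let the plant belong to $\PP(n,\gamma)$, and start $\Sigma_k$ at any time $t_0\ge0$, after any piecewise continuous input.
Then $\Sigma_k$ never halts and uses at most $4nn_h$ phases.
The last is a holding phase, in which the controller is linear and time invariant.
Moreover,
\begin{align}
\sup_{t\ge t_0}\max\{|h(t)|,\Bb(t)\}&\le G\,\Bb(t_0),\label{eq:peak}\\
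\limsup_{t\to\infty}\max\{|h(t)|,\Bb(t)\}&<W^4\bar d,\label{eq:ult}
\end{align}
and $|f_i^{\mathsf T}x_p|\le4n\gamma\Bb$ at all times.
For $t_0=0$, the right side of \eqref{eq:peak} is $G\bar d$.
\end{theorem}

\begin{proof}
Call a pole $p$ of the true $R$ \emph{located} if $\dist(\im p,\Omega)\le W^4\alpha(p)$, and \emph{resolved} if $g(p)\le\alpha(p)/W^4$.
Neither property is ever lost.

In a completed stage, $\Omega'$ meets $J(R)$.
It therefore meets the interval of some pole $p$ that satisfies \eqref{eq:bad}, and this pole was not resolved.
If $p$ was not located, step (4) makes it located.
If it was located, then after \eqref{eq:update}
\[
g(p)\le W^{-11}(W^6+W^4+1)\alpha(p)\le\alpha(p)/W^4,
\]
so it becomes resolved.
There are at most $n$ poles.
If $2n$ stages are completed, all poles are therefore resolved and $J(R)$ is empty.
Proposition~\ref{prop:alarm} then excludes an alarm in stage $2n+1$.
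Since the true model is always consistent, the controller never halts, and some holding phase lasts forever.

There are at most $2n(n_h+1)+1\le4nn_h$ phases.
In each of them $E\le3W^{53n}b$.
By Lemma~\ref{lem:phase} and Proposition~\ref{prop:B}(b), $|h|$ and $\Bb$ are at most $W^{57n}b$ throughout the phase.
This proves \eqref{eq:peak}.
In the last phase $E\to\bar d$, so $\limsup|h|\le W^4\bar d/7$.
The remaining claims follow from Proposition~\ref{prop:B}(b) and (d).
\end{proof}

The derivation of \eqref{eq:peak} did not use membership in $\PP(n,\gamma)$.
For any plant \eqref{eq:plant}, that bound holds until the controller halts.
This allows us to remove the knowledge of $n$ and $\gamma$.

\begin{theorem}\label{thm:universal}
There is a causal controller, depending only on $n_u$, $n_y$ and $\bar d$, such that for all $n$, $\gamma$ and every plant in $\PP(n,\gamma)$,
\[
\max\Big\{|h(t)|,\ \frac{|f_i^{\mathsf T}x_p(t)|}{4n\gamma}\Big\}\le W^{17000n^3n_h}\,\bar d
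\]
for all $i$ and all $t\ge0$.
\end{theorem}

\begin{proof}
For $\beta=1,2,4,\dots$ in turn, go through the finitely many $n'\in\{1,2,4,\dots\}$ for which
\[
\gamma'\triangleq2^{\beta/n'^3}/(100n'n_h)\ge1 .
\]
Run the controller designed for $(n',\gamma')$ until it halts, and then pass to the next pair.
Each run multiplies the bound on $|h|$ and $\Bb$ by at most $2^{228n_h\beta/n'}$.
All runs with $\beta\le\beta_*$ together contribute at most $2^{912n_h\beta_*}$.

Let $\beta_*$ be the least power of two with $\beta_*\ge8n^3\log_2(2W)$, and let $n'$ be the power of two in $[n,2n)$.
For this pair $\gamma'\ge\gamma$.
If its run is reached, it never halts, by Theorem~\ref{thm:main}.
The total factor is thus at most $(2W)^{14592n^3n_h}\le W^{17000n^3n_h}$, because $W\ge200$.
Proposition~\ref{prop:B}(d) gives the bound on the states.
\end{proof}

\subsection{Switching Logic of $\Sigma_s$}

Put $\theta=1/(WG)$.
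The system $\Sigma_s$ applies a continuous operator input $\hat u$ until $|(\hat u,y)|\ge\theta$, and then starts a fresh copy of the controller of Theorem~\ref{thm:main}.
It returns to the operator mode at the first later integer time at which $\Bb<\theta$.
If the threshold is still met at that time, a new intervention begins immediately.

\begin{theorem}\label{thm:switch}
If $\bar d\le1/(W^5G)$, then $\Sigma_k$ and $\Sigma_s$ solve Problem~\ref{prob}, with finitely many switches in every bounded interval.
\end{theorem}

\begin{proof}
We have $\Bb<\theta$ at time $0$ and at every return.
By Proposition~\ref{prop:B}(b), $\Bb\le2\theta$ in the operator mode and at every takeover.
Theorem~\ref{thm:main} gives $|h|\le2G\theta\le1$ and $|f_i^{\mathsf T}x_p|\le8n\gamma G\theta\le1$ at all times.
Since $W^4\bar d\le\theta$, \eqref{eq:ult} shows that each intervention ends.
There is at most one return per unit of time.
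\end{proof}

In particular, consider any family of plants of order at most $n$, each with its own full-order linear barrier pair for disturbances of size $\delta$.
A single switching system keeps the whole family safe for
\[
\bar d\le\Big(\frac{\delta}{200\,n\,n_h}\Big)^{233n^2n_h}.
\]

\section{Worst-Case Study and Benchmarking}

This section shows that the transient must grow faster than any power of the order, even if $\gamma$ and $n_h$ are fixed.
The adversary repeatedly adds a delayed narrowband term to the plant.
The delay hides the term until it amplifies earlier activity.
The narrow band prevents the model-based gain from accumulating.

\subsection{A Family with Two Inputs and Two Outputs}

We identify $\R^2$ with $\C$.
A complex scalar plant of degree $N$ is then a real plant with $n_u=n_y=2$ and order at most $2N$.
We use minimal realizations, with $B_w=0$ and no vectors $f_i$.
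Below, $\kappa$ exceeds a sufficiently large absolute constant.
The positive constants $c_1,c_2,\dots$ and those implied by $O(\cdot)$ are absolute.

Fix $k\ge1$ and put $\ell=\lceil300k\ln\kappa\rceil$, $T_j=\kappa^{j/4}$, and
\[
\varphi(z)=\Big(1+\frac{2z}{3\ell}\Big)^{-\ell}(1+z)^{-18}.
\]
Start from the row $R_0=[\,0\ \ 1\,]$.
For $j=1,\dots,k$, choose $\omega_j\in\R$ and a unit row $\Delta_j\in\C^{1\times2}$ with
\begin{equation}\label{eq:angle}
|\Delta_jR_{j-1}(\ii\omega_j)^*|=1/\sqrt2 .
\end{equation}
Define $F_j(s)=\kappa\varphi(T_j(s-\ii\omega_j))$ and
\[
\hat R_j=R_{j-1}+F_j\Delta_j,\qquad R_j=\hat R_j/O_j .
\]
Here $O_j$ is the outer function with $|O_j|=|\hat R_j|$ on the imaginary axis and $O_j(\infty)=1$.
By polynomial spectral factorization, $R_j$ and $O_j$ are rational of degree at most $j(\ell+18)$.
Also $|R_j|=1$ on the axis and $R_j(\infty)=[\,0\ \ 1\,]$.
Let $P_j$ be the strictly proper plant defined by
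\[
R_j(h+e)=0,\qquad e\triangleq(w_u,-v).
\]

\begin{lemma}\label{lem:family}
Put $n_0=2k(\ell+18)$.
For all choices above, $\|O_j^{-1}\|_\infty\le4$ and $P_j\in\PP(n_0,\kappa^5)$.
The real form of $R_j$ has a stable right inverse $Q_j$ of degree at most $2n_0$ and norm at most $\kappa^5$.
\end{lemma}

\begin{proof}
Let $H_j$ be the H\"older constant of $R_j$, with exponent $1/2$, on $\re s\ge0$.
We first prove by induction that $H_j\le c_1\sqrt{T_j}\ln\kappa$.
Clearly $H_0=0$.

Put $\varrho_j=\kappa^{1/6}/T_j$.
The induction hypothesis gives
\begin{equation}\label{eq:osc}
H_{j-1}\sqrt{\varrho_j}\le c_1\kappa^{-1/24}\ln\kappa\le0.1 .
\end{equation}
By \eqref{eq:angle}, $|R_{j-1}(\ii\omega_j)+z\Delta_j|\ge0.38(1+|z|)$ for all $z\in\C$.
Hence, for $\re s\ge0$,
\begin{equation}\label{eq:cases}
\begin{aligned}
|\hat R_j(s)|&\ge(1+|F_j(s)|)/4&&\text{if }|s-\ii\omega_j|\le\varrho_j,\\
|F_j(s)|&\le\kappa^{-2}&&\text{otherwise}.
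\end{aligned}
\end{equation}
On the axis, with $\nu=1+|F_j|$, we obtain $1/4\le|\hat R_j|/\nu\le1$.
Thus $1/4\le|O_j|\le2\kappa$ on the half-plane.

On the axis $|\varphi'|\le19|\varphi|$.
So $1/\nu$, $F_j/\nu$ and $\ln\nu$ have Lipschitz constants $O(T_j)$.
The first two are bounded by $1$, and the third by $\ln(2\kappa)$.
By \eqref{eq:osc}, $H_{j-1}\le\sqrt{T_j}$.
It follows that $\hat R_j/|\hat R_j|$ and $\ln|\hat R_j|$ have H\"older constants $O(\sqrt{T_j}\ln\kappa)$, with no dependence on $c_1$.
Harmonic conjugation (Privalov's theorem) and Poisson extension increase a H\"older constant of exponent $1/2$ by at most an absolute factor \cite{garnett2007}.
Since $R_j=(\hat R_j/|\hat R_j|)\ee^{-\ii\arg O_j}$ on the axis, the induction is complete.

Next we show that
\begin{equation}\label{eq:corona}
|R_j(s)|\ge1/(30\kappa)\quad\text{for }\sigma=\re s\ge0 .
\end{equation}
Let $m$ be the largest index in $\{1,\dots,j\}$ with $\sigma\le\varrho_m$, or $m=0$ if there is none.
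If $m\ge1$, then $|R_{m-1}(s)|\ge0.9$ by \eqref{eq:osc}, and $|\hat R_m(s)|\ge1/4$ in both cases of \eqref{eq:cases}.
So $|R_m(s)|\ge1/(8\kappa)$, which also holds for $m=0$.

For $m<i\le j$ we have $T_i\sigma>\kappa^{1/6}$ and $|F_i(s)|\le\kappa(T_i\sigma)^{-18}$.
The Poisson formula gives
\[
\ln|O_i(s)|\le\frac1{\pi\sigma}\int_\R\ln(1+|F_i(\ii\omega)|)\df\omega=O\Big(\frac{\kappa^{1/18}}{T_i\sigma}\Big).
\]
These two bounds decrease geometrically in $i$, with sums at most $2\kappa^{-2}$ and $1$, respectively.
Therefore $|R_j(s)|\ge1/(8\ee\kappa)-2\kappa^{-2}$, which proves \eqref{eq:corona}.

By the corona theorem with Wolff's bound \cite[Ch.~VIII]{garnett2007}, an analytic row with two entries and norm between $\epsilon$ and $1$ has an $H_\infty$ right inverse of norm $O(\epsilon^{-4})$.
So $R_j$ has a right inverse of norm less than $\kappa^5$, and its real form is a normalized left coprime factorization of $P_j$.
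By \cite{glover1989}, the optimal closed-loop norm from $(w_u,v)$ to $h$ is the least norm of such a right inverse.
For a strictly proper plant, every larger level is achieved by a strictly proper stabilizing controller of the plant's order.
Hence $P_j\in\PP(n_0,\kappa^5)$.

Finally, when $B_w=0$, the matrix $R$ of Lemma~\ref{lem:model} is the unique normalized left coprime factorization with $R(\infty)=[\,0\ \ I\,]$.
That lemma supplies $Q_j$.
\end{proof}

\subsection{Unavoidable Transients}

Here a controller is any deterministic causal map from $y$ to a locally bounded measurable $u$.
We assume that, for the plants and disturbances considered, the closed loop has a unique solution on every interval $[0,t]$.
The controller may depend on $n$, $\gamma$ and $\bar d$.

\begin{theorem}\label{thm:lower}
There is an absolute constant $\gamma_0$ with the following property.
Let $n_u=n_y=2$, $\gamma\ge\gamma_0$ and $n\ge130\ln\gamma$.
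For every controller there are a plant in $\PP(n,\gamma)$ and a continuous disturbance with $|d|\le\bar d$ such that
\[
\sup_t|h(t)|\ge\bar d\,\exp\big(\sqrt{n\ln\gamma}/500\big).
\]
\end{theorem}

\begin{proof}
Rescale the signals so that $\bar d=2$.
Put $\kappa=\gamma^{1/5}$, $k=\lfloor\sqrt{n/(130\ln\gamma)}\rfloor$ and $M=\kappa^{k/2}$.
Then $n_0\le n$, and $M$ exceeds the claimed bound.
Suppose that the controller keeps $|h|\le M$ for all plants of Lemma~\ref{lem:family} and all admissible disturbances.

\emph{Step 1: a measure of activity.}
For a bounded signal $\xi$, let $[\xi]_T$ be the infimum of
\[
\sup_\omega\Big|\int_0^\infty\ee^{-\ii\omega t}\tilde\xi(t)\df t\Big|
\]
over bounded, compactly supported $\tilde\xi$ that equal $\xi$ on $[0,T]$.
This is a seminorm, and $[\xi]_T\le T\sup|\xi|$.
Let $\Lambda_T$ be the symmetric triangle of height $1$ on $[0,T]$.
It is a superposition of exponentials $\ee^{-\ii\omega t}$ with total absolute weight $1$.
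By causality, for each stable row $R$ with $\|R\|_\infty\le1$,
\begin{equation}\label{eq:test}
\Big|\int\Lambda_T(t)\ee^{-\ii\omega t}(R\xi)(t)\df t\Big|\le[\xi]_T .
\end{equation}

We construct runs $j=0,\dots,k$ of the closed loop.
Run $j$ uses the plant $P_j$ and a continuous disturbance $e_j$ with $|e_j|\le1+j/k$.
Write $\xi_j=h+e_j$ in that run, so that $R_j\xi_j=0$ and $|\xi_j|\le2M$.
Put $a_j=[\xi_j]_{T_j}/T_j$.

In run $0$, take $e_0=(\pm1,0)$.
Then $y\equiv0$, so $u$ is the same for both signs.
By the triangle inequality and \eqref{eq:test}, one sign gives $a_0\ge1/2$.

\emph{Step 2: choosing the next plant.}
The function $\varphi$ is the Laplace transform of the density of $X=X_1+X_2$.
Here $X_1$ and $X_2$ are independent gamma variables, with shapes $\ell$ and $18$ and means $2/3$ and $18$.
The Chernoff and Chebyshev inequalities for $X_1$ give
\begin{equation}\label{eq:gamma}
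\Pr(X\le\tfrac12)\le\ee^{-\ell/30},\qquad\Pr(\tfrac12\le X\le\tfrac34)\ge c_2 .
\end{equation}
Let $\chi(t)=\mathbb E\,\Lambda_{T_j}(t+T_jX)$.
This function takes values in $[0,1]$, has Lipschitz constant at most $2/T_j$, and vanishes after $T_j$.
It is at least $0.3c_2$ on $[0,T_j/10]$ and at most $\ee^{-\ell/30}$ after $T_j/2$.
Define
\[
\Phi(\omega)=\int_0^{T_j/2}\chi(t)\ee^{-\ii\omega t}\xi_{j-1}(t)\df t .
\]
Extend $1/\chi$ from $[0,T_j/10]$ linearly to zero over a length $T_j$ on each side.
The extension is $O(1)$ and has Lipschitz constant $O(1/T_j)$.
By the Cauchy--Schwarz and Plancherel theorems, its Fourier transform has $L_1$ norm $O(1)$.
Its product with $\chi\xi_{j-1}\mathbf 1_{[0,T_j/2]}$ equals $\xi_{j-1}$ on $[0,T_{j-1}]$.
Hence $[\xi_{j-1}]_{T_{j-1}}=O(\max|\Phi|)$.

Let $\omega_j$ maximize $|\Phi|$.
There is an orthonormal basis of two rows that satisfy \eqref{eq:angle}.
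One of them, which we take as $\Delta_j$, satisfies
\begin{equation}\label{eq:choice}
|\Delta_j\Phi(\omega_j)|\ge c_3T_{j-1}a_{j-1}.
\end{equation}

\emph{Step 3: hiding the change.}
Let $\zeta=Q_jO_j^{-1}F_j\Delta_j\xi_{j-1}$.
This signal is continuous, and $\hat R_j(\xi_{j-1}-\zeta)=0$.
On $[0,T_j/2]$, \eqref{eq:gamma} gives $|F_j\Delta_j\xi_{j-1}|\le2\kappa M\ee^{-\ell/30}$.
By Lemmas~\ref{lem:kernel} and~\ref{lem:family}, the peak gain of $Q_jO_j^{-1}$ is at most $28n_0\kappa^5$.
Since $\ee^{-\ell/30}\le\kappa^{-10k}$,
\[
|\zeta|\le56n_0\kappa^{6+k/2-10k}\le\frac1{k\kappa}\quad\text{on }[0,T_j/2].
\]
Put $e_j(t)=e_{j-1}(t)-\zeta(\min\{t,T_j/2\})$.
The signal $h$ of run $j-1$ solves the equations of run $j$ on $[0,T_j/2]$.
By uniqueness, $\xi_j=\xi_{j-1}-\zeta$ on that interval.

\emph{Step 4: amplification.}
In run $j$ we have $R_{j-1}\xi_j=-F_j\Delta_j\xi_j$.
Apply \eqref{eq:test} with $T=T_j$ and $\omega=\omega_j$, and exchange the order of integration.
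This gives
\begin{align*}
T_ja_j&\ge\kappa\Big|\Delta_j\int_0^{T_j}\chi(t)\ee^{-\ii\omega_jt}\xi_j(t)\df t\Big|\\
&\ge\kappa\Big(|\Delta_j\Phi(\omega_j)|-\frac{T_j}{2k\kappa}-T_jM\ee^{-\ell/30}\Big).
\end{align*}
By \eqref{eq:choice}, $a_j\ge c_3\kappa^{3/4}a_{j-1}-1$.
Since $a_0\ge1/2$ and $\kappa$ is large, induction gives $a_j\ge8\sqrt\kappa\,a_{j-1}$.
Hence $a_k\ge4M$, which contradicts $|\xi_k|\le2M$.
\end{proof}

\subsection{Benchmarking Analysis}

Let $G_*(n,\gamma)$ be the best worst-case value of $\sup|h|/\bar d$ on $\PP(n,\gamma)$ for $n_u=n_y=2$.
In the range of Theorem~\ref{thm:lower},
\[
\sqrt{n\ln\gamma}/500\le\ln G_*(n,\gamma)\le912\,n^2\ln(400n\gamma).
\]
With a known model, Lemma~\ref{lem:kernel} gives the bound $(4n+1)\gamma$.
The superpolynomial loss is thus caused by ignorance of the model.
By \eqref{eq:ult}, it is confined to the transient.
The exact growth of $\ln G_*$ in $n$ remains open.

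The design in \cite{he2024} and the present one serve different purposes.
The former uses convex programs for fixed multipliers, and it is the practical choice when a common barrier pair exists.
The controller here covers families with no common linear stabilizer.
However, it stores the measured history and makes selections from an infinite set of models, for which we give no efficient procedure.
Its guaranteed disturbance bound and operator threshold are very small, and it requires constant plant parameters.

\section{Conclusion}

For linear time-invariant plants that start at rest, safety under output feedback does not require parameter limits, observability indices or a common barrier function.
A bound on the order and a model-based margin determine a positive disturbance level at which one switching controller is safe for every plant.
The order cannot be omitted: with a fixed margin and four measured channels, that level must decay at least like $\exp(-\Omega(\sqrt n))$.
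Closing the gap between the two bounds and finding a tractable implementation are the main remaining problems.

\end{document}
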